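\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\OL}{J_{\mathrm{OL}}}
\newcommand{\OLF}{J_{\mathrm{OLF}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Worst-Case Performance Analysis for Open-Loop Feedback Control\\ with Smooth Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The particle filter and stochastic gradient algorithm for data driven feedback control approximates open-loop feedback control: after each observation, it re-optimizes a plan that ignores all later observations. We study the share that this law recovers of the gap between the best open-loop cost and the optimal feedback cost. We work in discrete time, with convex control constraints and with information that the control does not affect. For each realization of the noise, the total cost is assumed smooth and strongly convex in the controls, with condition number $\kappa>1$. For linear time-varying dynamics with additive noise in dimension $d$, the share is at least $(25\kappa)^{-6(d+1)}$ on every horizon, and for every fixed $\kappa$ it can be exponentially small in $d$. For general dynamics with $N$ stages, the worst-case share has exact order $N^{-\gamma}$, where $\gamma=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$. In contrast, one projected gradient step from the initial plan recovers at least $4\kappa/(1+\kappa)^2$, and no rule without a model of future observations guarantees more.
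\end{abstract}

\section{Introduction}

This paper measures how close the feedback law behind a particle filter based control algorithm comes to the optimal feedback control.

An optimal controller for a partially observed system must estimate the hidden state, and it must also anticipate the decisions that later data will lead it to make. Dynamic programming does both, but is rarely feasible in high dimension. The PF-SGD algorithm of Archibald, Bao, Yong and Zhou \cite{ABYZ} avoids dynamic programming. At each time it estimates the state by a particle filter, improves a plan for the remaining controls by stochastic gradient descent, and applies the first entry of the plan. Liang, Sun, Archibald and Bao \cite{LSAB} study its convergence under a strong convexity assumption.

The plans in this algorithm depend only on the data already collected. Its target is therefore the \emph{open-loop feedback} law of Dreyfus \cite{Dreyfus}, which is also a standard form of stochastic model predictive control. Convergence to this law leaves open how well the original control problem has been solved. Write $\OL$, $\OLF$ and $J^*$ for the best open-loop cost, the cost of open-loop feedback, and the optimal cost. The classical guarantee is $J^*\le\OLF\le\OL$ \cite[Section 6.2]{Bertsekas}. When $\OL>J^*$, the share of the value of feedback that is recovered is
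\[
\eta=\frac{\OL-\OLF}{\OL-J^*}\in[0,1].
\]

For related methods, additive error bounds are known when the noise is small \cite{Messerer,Yan}, and for linear quadratic problems when the planner models future decisions on a scenario tree \cite{Shin}. Cooper \cite{Cooper} observed that re-solving can make a policy worse. Closest to our question, Maynard-Zhang et al.\ \cite{MZ} give a scalar system on which certainty equivalent control gains only $O(1)$ over open-loop control, while the optimal gain is linear in the horizon. Their loss comes from the dual effect \cite{BT}, that is, the influence of the control on the information. We know of no earlier general positive lower bound on $\eta$, even when there is no dual effect.

Our aim is to find the worst case of $\eta$ when there is no dual effect and the cost is pathwise smooth and strongly convex, with condition number $\kappa>1$. The results are as follows.
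\begin{enumerate}
\item \emph{Dimension.} For linear dynamics with additive noise in $\bR^d$, we have $\eta\ge(25\kappa)^{-6(d+1)}$. The bound is independent of the horizon and the noise law, needs no stability assumption, and extends to inexact planning (Theorem \ref{thm:dim}). For every $\kappa>1$ there are such systems with $\eta\le C_\kappa e^{-c_\kappa d}$ (Theorem \ref{thm:ex1}). So in the worst case, the curse of dimensionality reappears in the quality of the control.
\item \emph{Horizon.} For general dynamics in any dimension with $N$ stages, $\eta\ge c_\kappa N^{-\gamma}$, where $\gamma=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$. This order is attained (Theorems \ref{thm:hor} and \ref{thm:ex2}).
\item \emph{A remedy.} One projected gradient step from the initial plan recovers a share of at least $4\kappa/(1+\kappa)^2$ (Theorem \ref{thm:one}). This follows directly from a theorem of Taylor, Hendrickx and Glineur \cite{THG}. We show that it is the best guarantee available without a model of future observations (Theorem \ref{thm:ex3}).
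\end{enumerate}
All three guarantees allow nonquadratic costs and convex control constraints.

We regard replanning as one sweep of successive subspace correction \cite{XZ} in the space of adapted controls. For quadratic functions and disjoint blocks, such a sweep loses only a polylogarithmic factor in the number of blocks \cite{Oswald,SunHong}. Here the subspaces overlap. The bound in the dimension separates slow and fast directions through the contraction of volumes, a device familiar from the theory of Lyapunov exponents. The bound in the horizon combines the angle between past and future of Helson and Szeg\H{o} \cite{HS}, multipliers in the spirit of Zames and Falb \cite{ZF}, and the Kelvin transform for Riesz energies.

Section 2 describes the control problem and the feedback law. Section 3 proves the guarantees, and Section 4 constructs the worst-case examples.

\section{The feedback law of the data driven algorithm}

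\subsection{Problem setting}

Consider the controlled system
\[
X_t=b_t(X_{t-1},u_t,W_t)\in\bR^d,\qquad u_t\in U_t\subset\bR^m,\qquad t=1,\dots,N,
\]
for example an Euler scheme for a controlled diffusion. Let $\xi$ collect $X_0$, the noises $W_t$ and any random parameters. Eliminating the state, we write the cost as
\[
F(u,\xi)=\sum_{t=1}^N f_t(X_{t-1},u_t,\xi),\qquad J(u)=\E F(u,\xi).
\]
A terminal cost can be included in $f_N$.

The data available when $u_t$ is chosen generate a $\sigma$-field $\cF_t$, and $\cF_0$ is trivial. We take the filtration $(\cF_t)$ to be fixed. This covers linear systems with noisy linear sensors, because the known effect of past controls can be subtracted from the measurements. It also covers fully observed nonlinear systems with additive noise, and nonlinear sensors of uncontrolled variables. The set of admissible controls and the optimal cost are
\[
\cU=\{u:\ u_t\in L^2(\cF_t;U_t)\text{ for all }t\},\qquad J^*=\min_{u\in\cU}J(u).
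\]

\subsection{The replanning procedure}

Let $z^0$ be the best deterministic element of $\cU$, so that $\OL=J(z^0)$. At stage $t$, the past controls are fixed and the new plan may use only the current data. The available plans form the set
\[
\cU_t=\{z\in\cU:\ z_r=z^{t-1}_r\text{ for }r<t,\ \ z_r\text{ is $\cF_t$-measurable for }r\ge t\}.
\]
With the exact filter, the exact discrete adjoint and a converged inner iteration, PF-SGD minimizes $\E[F(z,\xi)\mid\cF_t]$ over the remaining controls. Equivalently, it minimizes $J$ over $\cU_t$. To allow for numerical errors, we set
\begin{equation}\label{sweep}
z^t=\operatorname*{argmin}_{z\in\cU_t}\big\{J(z)-\E[e^t\cdot z]\big\},\qquad t=1,\dots,N,
\end{equation}
where $e^t\in L^2(\Omega;\bR^{mN})$ is an error in the gradient. Note that $z^t_r=z^r_r$ for $t\ge r$, and that the control actually applied is $z^N$. If all $e^t$ vanish, $z^N$ is the open-loop feedback control and $\OLF=J(z^N)$.

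Without constraints, every computed plan $z^t\in\cU_t$ has the form \eqref{sweep}: take $e^t_r=\E[\nabla_rF(z^t,\xi)\mid\cF_t]$ for $r\ge t$ and $e^t_r=0$ otherwise. The independent random numbers of the algorithm may be added to $\cF_t$, which does not change $J^*$.

\section{Performance analysis}

\subsection{Notations and assumptions}

\textbf{Notations}
\begin{enumerate}
\item For random vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2(\Omega)$ inner product and norm. The Euclidean norm is $|\cdot|$.
\item We write $g^t=\nabla_uF(z^t,\xi)$. A superscript is the time of planning, and a subscript is the stage of the control.
\item Intervals $I=(i,j]\subset I_0:=(0,N]$ consist of integers. We put $z(I)=z^j-z^i$ and $g(I)=g^j-g^i$, and write $\Delta z^t$ and $\Delta g^t$ when $I=\{t\}$.
\item With $\lambda$ as below, define
\[
\Sigma(I)=\sum_{t\in I}\|e^t\|^2,\qquad D(I)=J(z^i)-J(z^j)+\frac2\lambda\Sigma(I),\qquad R(I)^2=\sum_{r\in I}\|g^j_r-g^r_r\|^2 .
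\]
The function $D$ is additive over adjacent intervals, and $D_t:=D(\{t\})$.
\end{enumerate}

\noindent\textbf{Assumptions}
\begin{enumerate}
\item For every $\xi$, the function $F(\cdot,\xi)$ is $\lambda$-strongly convex on $\bR^{mN}$ and has an $L$-Lipschitz gradient, where $0<\lambda<L$. Also $F(0,\xi)\in L^1$ and $\nabla_uF(0,\xi)\in L^2$.
\item The sets $U_t$ are nonempty, closed and convex.
\item (Only in Section \ref{sec:dim}.) The dynamics are $X_t=A_tX_{t-1}+B_tu_t+W_t$, with deterministic matrices $A_t$ and $B_t$.
\end{enumerate}
Assumptions 1 and 2 hold throughout, and they ensure that all the minimizers above exist and are unique. Assumption 1 is pathwise, so it is stronger than the convexity assumption of \cite{LSAB}, which is imposed after averaging over the noise. We put
\[
\kappa=\frac L\lambda,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \theta=\arcsin\rho,\qquad \gamma=\frac{2\theta}\pi\in(0,1).
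\]

\subsection{The guarantee in terms of the dimension}\label{sec:dim}

The optimality condition for \eqref{sweep} is
\begin{equation}\label{VI}
\langle g^t_r-e^t_r,\ z^t_r-v\rangle\le0\qquad\text{for }1\le t\le r\text{ and }v\in L^2(\cF_t;U_r).
\end{equation}
In particular, it applies to $v=z^s_r$ with $s\le t$. The quantity $R$ measures how far later replanning disturbs this condition for controls that have already been applied. The first lemma, which does not use Assumption 3, reduces our task to bounding $R$ by $\sqrt D$.

\begin{lemma}\label{lem:basic}
For every interval $I$,
\begin{align}
\frac\lambda4\|z(I)\|^2+\frac1\lambda\Sigma(I)&\le D(I)+R(I)\|z(I)\|,\label{basic1}\\
J(z^N)-J^*&\le\frac1{2\lambda}\Big(R(I_0)+\sqrt{\Sigma(I_0)}\Big)^2.\label{basic2}
\end{align}
If the errors vanish, then also $\frac\lambda2\|\Delta z^t\|^2\le D_t$.
\end{lemma}

\begin{proof}
Let $I=(i,j]$. For $r\le i$ we have $z_r(I)=0$. For $r>i$, apply \eqref{VI} with $t=\min(r,j)$ and $v=z^i_r$. Summing over $r$ gives $\langle g^j,z(I)\rangle\le(R(I)+\sqrt{\Sigma(I)})\|z(I)\|$. By strong convexity,
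\[
\frac\lambda2\|z(I)\|^2\le J(z^i)-J(z^j)+\Big(R(I)+\sqrt{\Sigma(I)}\Big)\|z(I)\|.
\]
This proves the last claim, because $R(\{t\})=0$. It also gives \eqref{basic1}, because $\sqrt\Sigma\,\|z\|\le\Sigma/\lambda+\lambda\|z\|^2/4$.

For $u\in\cU$, apply \eqref{VI} with $t=r$ and $v=u_r$. In the same way,
\[
J(u)\ge J(z^N)-\Big(R(I_0)+\sqrt{\Sigma(I_0)}\Big)\|u-z^N\|+\frac\lambda2\|u-z^N\|^2 .
\]
Minimizing the right side over $\|u-z^N\|$ gives \eqref{basic2}.
\end{proof}

Under Assumption 3, past and future controls interact only through $d$ linear statistics. Let $P_t$ be the coordinate projection of $\bR^{mN}$ onto the first $t$ stages.

\begin{lemma}\label{lem:state}
Under Assumption 3, there are deterministic subspaces $\cS_t\subset P_t\bR^{mN}$ of dimension at most $d$ such that $P_s\cS_t\subset\cS_s$ for $s\le t$, and $P_i\,g(I)\in\cS_i$ almost surely for $I=(i,j]$.
\end{lemma}

\begin{proof}
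Write $X_t=\Gamma_tu+\bar X_t(\xi)$, where $\Gamma_t=\Gamma_tP_t$ is deterministic, and let $\cS_t$ be the row space of $\Gamma_t$. The inclusion follows from $\Gamma_tP_s=A_t\cdots A_{s+1}\Gamma_s$.

Suppose that $v=P_iv$ is orthogonal to $\cS_i$. Adding a multiple of $v$ to $u$ does not change $X_i,X_{i+1},\dots$, so it affects only the costs of the first $i$ stages. Hence $\nabla_uF(u,\xi)\cdot v$ depends on $u$ only through $P_iu$. Since $P_iz^i=P_iz^j$, we get $g(I)\cdot v=0$.
\end{proof}

For the rest of this subsection, divide $F$ and the errors by $\lambda$, so that $\lambda=1$ and $L=\kappa$. Then \eqref{basic1} gives
\begin{equation}\label{zbound}
\|\Delta z^t\|\le2\sqrt{D_t},\qquad \|e^t\|^2\le D_t,\qquad \|z(I)\|\le4R(I)+2\sqrt{D(I)} .
\end{equation}

For $I=(i,j]$, let $\nu_k(I)$ be the product of the $k$ largest singular values of $P_i:\cS_j\to\cS_i$. This is the largest factor by which $P_i$ multiplies $k$-dimensional volumes in $\cS_j$. We set $\nu_0=1$, and $\nu_k=0$ if $k>\dim\cS_j$. Fix $\epsilon=(12\kappa)^{-2}$, and call $I$ \emph{$k$-slow} if it is empty or $\nu_k(I)^2\ge e^{-\epsilon}$. The projections are contractions, so every subinterval of a $k$-slow interval is $k$-slow.

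Let $K_k$ be the least number $K\ge1$ such that $R(I)\le K\sqrt{D(I)}$ for all $k$-slow intervals $I$. It is finite, because there are finitely many intervals and $D(I)=0$ forces $R(I)=0$. Every interval is $0$-slow, and $K_{d+1}=1$.

\begin{lemma}\label{lem:induct}
Under Assumption 3, $K_k\le(20\kappa)^3K_{k+1}$ for $0\le k\le d$.
\end{lemma}

\begin{proof}
Let $I=(i,j]$ be nonempty and $k$-slow.

\textbf{Step 1. Division into blocks.} Put $t_0=i$. Let $t_l$ be the first $t\in(t_{l-1},j]$ for which $(t_{l-1},t]$ is not $(k+1)$-slow, or $j$ if there is none. Stop when $t_n=j$, and put $I_l=(t_{l-1},t_l]$ for $1\le l\le n$. For $l<n$, the block $I_l$ is not $(k+1)$-slow. Every block is a $(k+1)$-slow interval followed by one step. So \eqref{zbound} and $\|\Delta g^t\|\le\kappa\|\Delta z^t\|$ give
\begin{equation}\label{block}
R(I_l)\le3\kappa K_{k+1}\sqrt{D(I_l)},\qquad \|z(I_l)\|\le8K_{k+1}\sqrt{D(I_l)} .
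\end{equation}
Define
\[
q_l=P_{t_l}(g^j-g^{t_l}),\qquad \pi_l=P_{t_{l-1}}\,g(I_l),\qquad Q_l=P_{t_l}-P_{t_{l-1}} .
\]
Then $q_n=0$ and $q_{l-1}=P_{t_{l-1}}q_l+\pi_l$, and Lemma \ref{lem:state} gives $q_l\in\cS_{t_l}$. For $r\in I_l$, split $g^j_r-g^r_r$ at time $t_l$. By \eqref{block},
\begin{equation}\label{split}
R(I)\le3\kappa K_{k+1}\sqrt{D(I)}+\Big(\sum_{l=1}^n\|Q_lq_l\|^2\Big)^{1/2}.
\end{equation}

\textbf{Step 2. Slow directions.} Choose a $k$-dimensional subspace $V\subset\cS_j$ whose volume factor under $P_i$ is $\nu_k(I)$, and put $V_l=P_{t_l}V\subset\cS_{t_l}$. These subspaces are deterministic and have dimension $k$. Write $e^{-\epsilon_l/2}$ for the volume factor of $P_{t_{l-1}}:V_l\to V_{l-1}$. Then $\epsilon_l\ge0$ and $\sum_l\epsilon_l\le\epsilon$.

The singular values of this map are at most one, so each of them is at least $e^{-\epsilon_l/2}$. Hence $|Q_lv|^2=|v|^2-|P_{t_{l-1}}v|^2\le\epsilon_l|v|^2$ for $v\in V_l$. With $h_l=\|\dist(q_l,V_l)\|$, it follows that
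\begin{equation}\label{slow}
\|Q_lq_l\|\le\sqrt{\epsilon_l}\,\|q_l\|+h_l\le6\kappa K_k\sqrt{\epsilon_lD(I)}+h_l .
\end{equation}
The second inequality uses \eqref{zbound} on the $k$-slow interval $(t_l,j]$.

\textbf{Step 3. Fast directions.} Let $l<n$ and $q\in\cS_{t_l}$. An orthonormal basis of $V_l$, together with $q$, spans a $(k+1)$-dimensional volume equal to $\dist(q,V_l)$. Its image under $P_{t_{l-1}}$ has volume $e^{-\epsilon_l/2}\dist(P_{t_{l-1}}q,V_{l-1})$. Since $I_l$ is not $(k+1)$-slow, this is at most $e^{-\epsilon/2}\dist(q,V_l)$. Therefore
\[
h_{l-1}\le e^{(\epsilon_l-\epsilon)/2}h_l+\|\pi_l\| .
\]
This also holds for $l=n$, since $q_n=0$. Iterating gives $h_l\le e^{\epsilon/2}\sum_{p>l}e^{-\epsilon(p-l-1)/2}\|\pi_p\|$. Now use Young's convolution inequality, the bound $\|\pi_l\|\le\kappa\|z(I_l)\|$, and \eqref{block}:
\begin{equation}\label{fast}
\Big(\sum_lh_l^2\Big)^{1/2}\le\frac{e^{\epsilon/2}}{1-e^{-\epsilon/2}}\Big(\sum_l\|\pi_l\|^2\Big)^{1/2}\le\frac3\epsilon\cdot8\kappa K_{k+1}\sqrt{D(I)} .
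\end{equation}

\textbf{Step 4. Conclusion.} Insert \eqref{slow} and \eqref{fast} into \eqref{split}. Since $6\kappa\sqrt\epsilon=\frac12$,
\[
R(I)\le\Big((3\kappa+3456\kappa^3)K_{k+1}+\tfrac12K_k\Big)\sqrt{D(I)} .
\]
This holds for every $k$-slow $I$, so $K_k\le6918\,\kappa^3K_{k+1}$.
\end{proof}

\begin{theorem}\label{thm:dim}
Under Assumptions 1--3, for every $N$, the procedure \eqref{sweep} satisfies
\[
J(z^N)-J^*\le\Big(1-(25\kappa)^{-6(d+1)}\Big)(\OL-J^*)+\frac2\lambda\sum_{t=1}^N\|e^t\|^2 .
\]
In particular, open-loop feedback control has $\eta\ge(25\kappa)^{-6(d+1)}$.
\end{theorem}

\begin{proof}
Take $\lambda=1$. Lemma \ref{lem:induct} gives $K_0\le(20\kappa)^{3(d+1)}$. By \eqref{basic2} and \eqref{zbound},
\[
J(z^N)-J^*\le2K_0^2D(I_0)=2K_0^2\big(\OL-J(z^N)+2\Sigma(I_0)\big).
\]
Solve for $J(z^N)-J^*$, and use $1+2K_0^2\le3K_0^2\le(25\kappa)^{6(d+1)}$.
\end{proof}

\begin{remark}
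For Euler schemes of a linear system whose condition numbers stay bounded, the share guaranteed by Theorem \ref{thm:dim} is uniform in the step size. The accumulated planning errors enter with the factor $2/\lambda$ only.
\end{remark}

\subsection{The guarantee in terms of the horizon}

We now drop Assumption 3 and take $e^t=0$. For bounded, compactly supported functions on $\bR$ with values in a Euclidean space, define
\[
\cE(\phi,\psi)=\iint\frac{\langle\phi(x),\psi(y)\rangle}{|x-y|^\gamma}\,dx\,dy,\qquad
\cB_r(\phi,\psi)=\iint_{x<y<r}\frac{\langle\phi(x),\psi(y)\rangle}{(y-x)^\gamma}\,dx\,dy .
\]
Write $\cE(\phi)=\cE(\phi,\phi)$ and $k_n=\int_0^1\!\int_0^1|n+x-y|^{-\gamma}dx\,dy$, so that $k_0=2/((1-\gamma)(2-\gamma))$. Lemma \ref{lem:app} in the Appendix shows that the sequence $(k_n)_{n\ge0}$ is convex and decreases to zero, and that
\begin{equation}\label{angle}
\cE(\phi,\psi)\le\frac{\cos\theta}2\big(\cE(\phi)+\cE(\psi)\big)+2\sin^2\theta\ \cB_r(\phi,\psi)\qquad\text{if $\phi=0$ on $(r,\infty)$.}
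\end{equation}

\begin{lemma}\label{lem:frozen}
For every interval $I=(i,j]$,
\[
\sum_{r\le i}\|g_r(I)\|^2\le\lambda(\kappa-1)^2k_0\,|I|^\gamma D(I).
\]
\end{lemma}

\begin{proof}
Rescale $F$ so that $\lambda L=1$. Then $\lambda=\kappa^{-1/2}$ and $\cos\theta=2/(\lambda+L)$. Put
\[
\phi=\sum_{t\in I}\Delta z^t\,\mathbf 1_{\{t-1<x\le t\}},\qquad \psi=\sum_{t\in I}\Delta g^t\,\mathbf 1_{\{t-1<x\le t\}},
\]
and let $\phi_r,\psi_r$ be their components at stage $r$. Each of these functions takes values in a finite-dimensional subspace of $L^2$.

\textbf{Step 1. Convexity.} The numbers $c_n=k_{n-1}-2k_n+k_{n+1}$ are nonnegative, and $k_l=\sum_{n\ge1}c_n(n-l)_+$. There are $(n-|s-t|)_+$ windows of $n$ consecutive integers that contain both $s$ and $t$. Summing over all finite windows $Q\subset\mathbb Z$, we obtain
\[
\cE(\phi,\psi)=\sum_Qc_{|Q|}\,\langle z(Q\cap I),g(Q\cap I)\rangle .
\]
The same formula holds for $\cE(\phi)$, for $\cE(\psi)$, and for each component. By \cite[Theorem 2.1.12]{Nesterov}, Assumption 1 gives $(\lambda+L)\langle z(I'),g(I')\rangle\ge\lambda L\|z(I')\|^2+\|g(I')\|^2$ for every interval $I'$. Hence
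\begin{equation}\label{lower}
\cE(\phi,\psi)\ge\frac{\cos\theta}2\big(\cE(\phi)+\cE(\psi)\big).
\end{equation}
The windows containing $I$ have total weight $k_{|I|-1}\ge|I|^{-\gamma}$, so
\begin{equation}\label{trace}
\cE(\psi_r)\ge|I|^{-\gamma}\|g_r(I)\|^2 .
\end{equation}

\textbf{Step 2. Optimality of the plans.} Fix $r>i$. Put $n=\min(r,j)$ and $y_t=\sum_{i<s\le t}k_{t-s}\Delta z^s_r$. Then
\[
\cB_r(\phi_r,\psi_r)=\sum_{i<t\le n}\langle y_t,\Delta g^t_r\rangle-\frac{k_0}2\sum_{i<t\le n}\langle\Delta z^t_r,\Delta g^t_r\rangle .
\]
By summation by parts, the first sum equals
\[
\langle y_n,g^n_r\rangle+\sum_{i<t<n}\Big\langle\sum_{i<s\le t}(k_{t-s}-k_{t-s+1})\Delta z^s_r,\ g^t_r\Big\rangle-k_0\sum_{i<t\le n}\langle\Delta z^t_r,g^{t-1}_r\rangle .
\]
If $(a_l)$ is nonnegative and nonincreasing, then $\sum_{i<s\le t}a_{t-s}\Delta z^s_r$ is a nonnegative combination of the vectors $z^t_r-z^s_r$ with $i\le s<t$. This applies to $a_l=k_l$ and to $a_l=k_l-k_{l+1}$. By \eqref{VI}, the first two terms above are therefore nonpositive. Summing over $r$ gives
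\[
\sum_{r>i}\cB_r(\phi_r,\psi_r)\le-\frac{k_0}2\sum_{t\in I}\langle\Delta z^t,g^{t-1}+g^t\rangle .
\]
Smoothness gives $-\langle\Delta z^t,g^{t-1}\rangle\le D_t+\frac L2\|\Delta z^t\|^2$, and strong convexity gives $-\langle\Delta z^t,g^t\rangle\le D_t-\frac\lambda2\|\Delta z^t\|^2$. Since $\frac\lambda2\|\Delta z^t\|^2\le D_t$, we conclude that
\begin{equation}\label{causal}
\sum_{r>i}\cB_r(\phi_r,\psi_r)\le\frac{1+\kappa}2\,k_0D(I).
\end{equation}

\textbf{Step 3. Cancellation.} For $r>i$, the function $\phi_r$ vanishes on $(r,\infty)$, so \eqref{angle} applies. For $r\le i$ we have $\phi_r=0$. Sum \eqref{angle} over $r>i$ and compare with \eqref{lower}. All the energies with $r>i$ cancel, leaving
\[
\frac{\cos\theta}2\sum_{r\le i}\cE(\psi_r)\le2\sin^2\theta\sum_{r>i}\cB_r(\phi_r,\psi_r).
\]
Now use \eqref{trace}, \eqref{causal} and the identity $2(1+\kappa)\sin^2\theta/\cos\theta=\lambda(\kappa-1)^2$.
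\end{proof}

\begin{theorem}\label{thm:hor}
Under Assumptions 1 and 2,
\[
\OLF-J^*\le\frac{(\kappa-1)^2}{(1-\gamma)(2-\gamma)}\Big(\sum_{p\ge0,\ 2^p<N}2^{p\gamma/2}\Big)^2(\OL-\OLF).
\]
In particular $\eta\ge c_\kappa N^{-\gamma}$, where $c_\kappa>0$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Let $\mathcal D_p$ be the family of disjoint intervals $(N-(q+1)2^p,\,N-q2^p]$, $q\ge0$, contained in $I_0$. By the binary expansion of $N-r$, the interval $(r,N]$ is a disjoint union with at most one member from each $\mathcal D_p$ with $2^p<N$. Minkowski's inequality and Lemma \ref{lem:frozen} give
\[
R(I_0)\le\sum_{2^p<N}\Big(\sum_{I=(i,j]\in\mathcal D_p}\ \sum_{r\le i}\|g_r(I)\|^2\Big)^{1/2}\le(\kappa-1)\sqrt{\lambda k_0D(I_0)}\sum_{2^p<N}2^{p\gamma/2}.
\]
Insert this into \eqref{basic2}.
\end{proof}

\begin{remark}
Without constraints, a deterministic, invertible, block lower triangular change of variables preserves both $\cU$ and the replanning procedure. So in Theorem \ref{thm:hor}, $\kappa$ may be measured relative to any deterministic positive definite matrix. If the Hessian of $F$ is constant and deterministic, letting $\kappa\downarrow1$ recovers the certainty equivalence identity $\OLF=J^*$.
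\end{remark}

\subsection{A rule with a guarantee independent of $d$ and $N$}

Consider the admissible control
\begin{equation}\label{onestep}
\hat u_t=\operatorname{Proj}_{U_t}\Big(z^0_t-\frac2{\lambda+L}\,\E\big[\nabla_tF(z^0,\xi)\mid\cF_t\big]\Big).
\end{equation}
At each stage it takes one conditional gradient step. The gradient is always evaluated along the initial plan, including its past entries.

\begin{theorem}\label{thm:one}
Under Assumptions 1 and 2, $\ \OL-J(\hat u)\ge\dfrac{4\kappa}{(1+\kappa)^2}(\OL-J^*)$.
\end{theorem}

\begin{proof}
We use \cite[Theorem 3.3]{THG}. It states that, for a $\lambda$-strongly convex function with $L$-Lipschitz gradient on a Euclidean space, a projected gradient step of size $2/(\lambda+L)$ from a point of a closed convex set multiplies the optimality gap by at most $\rho^2$.

In the Hilbert space of adapted controls, \eqref{onestep} is this step for $J$ and $\cU$. It remains this step after restriction to the span of $z^0$, $\nabla J(z^0)$, $\hat u$ and the optimal control. Finally, $1-\rho^2=4\kappa/(1+\kappa)^2$.
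\end{proof}

\section{Worst-case examples}

All the examples have a scalar unconstrained control and a cost that is quadratic for each $\xi$. The first two use the following construction.

Let $\Phi$ be a quadratic function on $\bR^N$ whose Hessian has spectrum in $[\lambda,L]$. Give each coordinate $i$ an integer \emph{window} $[s_i,r_i]$, with $0\le s_i\le r_i\le n$ and $r_i\ge1$. Divide the stages into $n$ rounds, and let $u_i$ be chosen in round $r_i$. Put $\xi_0=1$, and reveal an independent symmetric sign $\xi_t$ at the start of round $t$. Define
\[
F(u,\xi)=\Phi\big((\xi_{s_i}u_i)_i\big).
\]
Thus the direction in which $u_i$ acts becomes known in round $s_i$. Assumption 1 holds.

\begin{lemma}\label{lem:signs}
Suppose that $v^0,\dots,v^n\in\bR^N$ satisfy
\[
v^t_i=0\ \ (t<s_i),\qquad \partial_i\Phi(v^t)=0\ \ (s_i\le t\le r_i),\qquad v^t_i=v^{r_i}_i\ \ (t>r_i).
\]
Then $\OL-\OLF=\Phi(v^0)-\Phi(v^n)$ and $\OL-J^*\ge|\nabla\Phi(v^0)|^2/(2L)$.
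\end{lemma}

\begin{proof}
The plan $(\xi_{s_i}v^t_i)_i$ uses only signs known in round $t$, and it agrees with the decisions of earlier rounds. At this plan, the derivative of $F$ in $u_i$ is $\xi_{s_i}\partial_i\Phi(v^t)$. For $r_i\ge t$, its conditional mean is zero: either the sign is still unknown or the second factor vanishes. By induction this plan is the optimal one throughout round $t$, and for $t=0$ it is $z^0$.

Every control $(\xi_{s_i}v_i)_i$ with deterministic $v$ is admissible. Hence $J^*=\min\Phi\le\Phi(v^0)-|\nabla\Phi(v^0)|^2/(2L)$.
\end{proof}

\subsection{Example 1. Exponential loss in the dimension}

\begin{theorem}\label{thm:ex1}
Let $\kappa>1$, $\epsilon=\rho/3$ and $k\ge1$. There is a problem satisfying Assumptions 1--3 with condition number $\kappa$, dimension $d=3k+1$ and $N\le5\cdot2^k$ stages, for which
\[
\eta\le8\epsilon^{-4}(1+\epsilon^4)^{1-k}.
\]
\end{theorem}

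\begin{proof}
\textbf{Step 1. The cost.} Take $n=2^k$ rounds, and consider the tree of dyadic intervals $I\subset\{1,\dots,n\}$. A node with $2^h$ elements has height $h$. An internal node $I$ has left and right halves $I_-$ and $I_+$. The variables are:
\begin{itemize}
\item $w_I$ for every node, with window $[0,\max I]$;
\item $x_I$ for every internal node, with window $[0,\max I_-]$;
\item $y_I$ for every node, with window $[\min I_+,\max I]$ if $I$ is internal, and $[t,t]$ if $I=\{t\}$.
\end{itemize}
Let $\varphi=\arctan\epsilon^2$ and $\beta=1/(\sqrt2\cos\varphi)$. Define linear functions of $w$ by $\sigma_I=w_I$ at the leaves and, at internal nodes,
\begin{equation}\label{tree}
\sigma_I=\cos\varphi\,\frac{\sigma_{I_-}+\sigma_{I_+}}{\sqrt2}+\sin\varphi\ w_I,\qquad \delta_I=\frac{\sigma_{I_-}-\sigma_{I_+}}{\sqrt2}.
\end{equation}
Put $\bar x_I=\epsilon^2(2\beta)^{h-1}/\sqrt2$ at height $h\ge1$, and
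\begin{align*}
\Phi={}&\sum_{I\text{ leaf}}\Big[\tfrac12(y_I-1)^2+\tfrac12(w_I-\epsilon y_I)^2\Big]\\
&+\sum_{I\text{ internal}}\Big[(x_I-\bar x_I)y_I+\tfrac12(x_I-y_I-\epsilon\delta_I)^2+\tfrac12(w_I-\epsilon x_I-\epsilon y_I)^2\Big].
\end{align*}

\textbf{Step 2. The condition number.} Set $x_I=\delta_I=0$ at the leaves and write $v=(w,x,y)$. The quadratic part of $\Phi$ is
\[
\tfrac12|v|^2-\epsilon\,\delta\cdot(x-y)-\epsilon\,w\cdot(x+y)+\tfrac{\epsilon^2}2\big(|\delta|^2+|x+y|^2\big).
\]
By \eqref{tree}, $\sigma_I^2+\delta_I^2\le\sigma_{I_-}^2+\sigma_{I_+}^2+w_I^2$. Summing over the internal nodes gives $|\delta|\le|w|$. The two middle terms therefore total at most $2\epsilon|w|(|x|^2+|y|^2)^{1/2}\le\epsilon|v|^2$ in absolute value. The last term lies in $[0,\epsilon^2|v|^2]$. So the Hessian has spectrum in $[1-3\epsilon,1+3\epsilon]=[1-\rho,1+\rho]$, and the ratio of these endpoints is $\kappa$.

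\textbf{Step 3. The state.} In round $t$, go through the nodes that end at $t$, from the leaf upward. For each, choose $w_I$ and then $y_I$. If the last of these nodes is a left half, finish the round by choosing the variable $x$ of its parent.

For each height $1,\dots,k$, three state coordinates store $\sigma_{I_-}$, $\sigma_{I_+}$ and $x_I$ for the current node $I$ of that height. One more coordinate stores the latest $w$. At the stage of $y_I$, the bracket of $\Phi$ belonging to $I$ is paid, and $\sigma_I$ is computed and stored for the parent of $I$, if there is one. All updates are linear with deterministic coefficients, because the signs multiply only the variables $y$, which never enter the state. So Assumption 3 holds with $d=3k+1$.

\textbf{Step 4. The plans.} Fix $t$, and let $n_I$ be the number of elements of $I$ that are at most $t$. Put $\bar\sigma_I=\epsilon\beta^hn_I$ at height $h$. Define $v^t$ by $y_I=n_I$ and $w_I=\epsilon n_I$ at the leaves and, at internal nodes,
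\[
w_I=\bar\sigma_I\sin\varphi,\qquad x_I=\epsilon\bar\sigma_{I_-}/\sqrt2,\qquad y_I=\epsilon\bar\sigma_{I_+}/\sqrt2 .
\]
We have $(\bar\sigma_{I_-}+\bar\sigma_{I_+})/\sqrt2=\bar\sigma_I\cos\varphi$, so \eqref{tree} gives $\sigma_I=\bar\sigma_I$ by induction on the height. Since $\tan\varphi=\epsilon^2$, every square in $\Phi$ other than $(y_I-1)^2$ vanishes at $v^t$. The derivatives at $v^t$ are therefore
\[
\partial_{w_I}\Phi=0,\qquad \partial_{x_I}\Phi=y_I,\qquad \partial_{y_I}\Phi=x_I-\bar x_I\ \ (I\text{ internal}),\qquad \partial_{y_I}\Phi=y_I-1\ \ (I\text{ leaf}).
\]
At an internal node, $y_I=0$ for $t\le\max I_-$, and $x_I=\bar x_I$ for $t\ge\max I_-$. So each derivative vanishes on the window of its variable. Each variable is also zero before its window and constant after it. Lemma \ref{lem:signs} applies, with $v^0=0$.

The products $(x_I-\bar x_I)y_I$ vanish for all $t$, so $\Phi(v^t)=(n-t)/2$ and $\OL-\OLF=2^{k-1}$. Since $L\le2$ and $(2\beta)^2=2(1+\epsilon^4)$, the derivative in $y$ at the root gives
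\[
\OL-J^*\ge\tfrac14\bar x_{\rm root}^2=\tfrac18\epsilon^4\,2^{k-1}(1+\epsilon^4)^{k-1}.\qedhere
\]
\end{proof}

\begin{remark}
Together, Theorems \ref{thm:dim} and \ref{thm:ex1} show that for fixed $\kappa>1$, the worst share under Assumptions 1--3, taken over all horizons, is $e^{-\Theta(d)}$. We have not determined the base of this exponential. By Theorem \ref{thm:hor}, an exponentially small share requires an exponentially long horizon.
\end{remark}

\subsection{Example 2. The exponent $\gamma$ is attained}

\begin{theorem}\label{thm:ex2}
For every $\kappa>1$ and $N\ge8$, there is a problem with $N$ stages that satisfies Assumptions 1 and 2 with condition number $\kappa$ and has $\eta\le C_\kappa N^{-\gamma}$.
\end{theorem}

\begin{proof}
\textbf{Step 1. Two families of vectors.} Let $n=\lfloor N/4\rfloor$. Write $(1-\zeta)^{-\gamma/2}=\sum_{j\ge0}\alpha_j\zeta^j$, and put $\alpha_j=0$ for $j<0$. This sequence is square summable because $\gamma<1$. For $1\le t\le n$, define $p_t,q_t\in\ell^2(\mathbb Z)$ by
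\[
p_t(i)=\alpha_{i-t},\qquad q_t(i)=\alpha_{t-1-i}.
\]
They are supported on $\{i\ge t\}$ and $\{i<t\}$, respectively.

For $c\in\bR^n$, put $p=\sum c_tp_t$, $q=\sum c_tq_t$ and $\hat c(\omega)=\sum c_te^{\mathrm it\omega}$. Parseval's identity gives
\[
|p|^2=|q|^2=\frac1\pi\int_0^\pi\frac{|\hat c|^2\,d\omega}{(2\sin\frac\omega2)^\gamma},\qquad
p\cdot q=\frac1\pi\int_0^\pi\frac{|\hat c|^2\cos\big(\theta+(1-\frac\gamma2)\omega\big)\,d\omega}{(2\sin\frac\omega2)^\gamma}.
\]
The cosine is at least $\cos\theta-\omega$, and $\omega(2\sin\frac\omega2)^{-\gamma}\le\pi$. Hence $p\cdot q\ge\cos\theta\,|p|^2-\pi|c|^2$.

Let $M^2=2\pi/(1-\cos\theta)$, and let $\mathbf e_t$ be the standard basis of $\bR^n$. In $\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z)\oplus\bR^n$, with coordinates $(x,y,w)$, put
\[
a_t=(p_t,q_t,M\mathbf e_t),\qquad a'_t=(q_t,p_t,M\mathbf e_t).
\]
Then $a=\sum c_ta_t$ and $a'=\sum c_ta'_t$ satisfy $|a|=|a'|$ and $a\cdot a'\ge\cos\theta\,|a|^2$. It follows that $|a'-a|\le\tan(\theta/2)\,|a'+a|$.

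\textbf{Step 2. The Hessian.} Define $T(a'_t+a_t)=a'_t-a_t$, and let $T$ vanish on the orthogonal complement of the vectors $a'_t+a_t$. These vectors have the form $(x,x,w)$, while their images have the form $(x,-x,0)$. The two spans are therefore orthogonal. Hence $S=T+T^*$ has norm at most $\tan(\theta/2)$ and satisfies $S(a'_t+a_t)=a'_t-a_t$.

The self-adjoint operator $H=(\mathrm{Id}+S)(\mathrm{Id}-S)^{-1}$ then satisfies $Ha_t=a'_t$. Its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$, because $\frac{1+\tan(\theta/2)}{1-\tan(\theta/2)}=\sqrt\kappa$.

\textbf{Step 3. The windows.} Within $\{1,\dots,n\}$, give $x_i$ the window $\{t\le i\}$, give $y_i$ the window $\{t>i\}$, and give $w_i$ the window $\{i\}$. Then $a_t$ is supported on coordinates whose window contains $t$.

Discard the coordinates with an empty window. Replace the space of coordinates with window $[1,n]$ by the span of the components of $a_1,\dots,a_n$ in it, and choose an orthonormal basis of this span. The resulting space $V$ contains every $a_t$ and has dimension at most $4n$. On $V$, define
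\[
\Phi(v)=\tfrac12v\cdot Hv+\ell\cdot v,\qquad \ell=-\sum_{s=1}^n(0,p_s,M\mathbf e_s),\qquad v^t=\sum_{s\le t}a_s .
\]
The vector
\[
Hv^t+\ell=\Big(\sum_{s\le t}q_s,\ -\sum_{s>t}p_s,\ -M\sum_{s>t}\mathbf e_s\Big)
\]
vanishes on every coordinate whose window contains $t$. So Lemma \ref{lem:signs} applies. We add idle stages with cost $u^2/2$ to reach exactly $N$ stages.

\textbf{Step 4. The costs.} Since $\nabla\Phi(v^t)\cdot a_t=0$ and $p_t\cdot q_t=0$, each round lowers $\Phi$ by $\frac12a_t\cdot a'_t=M^2/2$. Thus $\OL-\OLF=nM^2/2$. For $1\le i<n$,
\[
|\partial_{y_i}\Phi(0)|=\sum_{j<i}\alpha_j=\prod_{j=1}^{i-1}\Big(1+\frac\gamma{2j}\Big)\ge\prod_{j=1}^{i-1}\Big(1+\frac1j\Big)^{\gamma/2}=i^{\gamma/2}.
\]
Hence $\OL-J^*\ge\frac1{2\sqrt\kappa}\sum_{i=1}^{n-1}i^\gamma\ge\frac{(n-1)^{1+\gamma}}{4\sqrt\kappa}$, and so $\eta\le8\sqrt\kappa\,M^2n^{-\gamma}$.
\end{proof}

\begin{remark}
All the $y_i$ are chosen in the last round. Following $z^0$ and replanning only in that round therefore gains at least $(n-1)^{1+\gamma}/(4\sqrt\kappa)$. Replanning in every round gains only $nM^2/2$.
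\end{remark}

\subsection{Example 3. The best guarantee without a model of future data}

Call a rule \emph{oblivious} if its possibly randomized choice of $u_t$ uses only $F$, the constraints, $\lambda$, $L$, its own past choices, and the conditional laws of $\xi$ given $\cF_0,\dots,\cF_t$. Such a rule is not told what will be observed later. Both open-loop feedback control and \eqref{onestep} are oblivious.

\begin{theorem}\label{thm:ex3}
Suppose that an oblivious rule satisfies $\OL-J(u)\ge c\,(\OL-J^*)$ on all two-stage problems that meet Assumptions 1 and 2 with condition number $\kappa$. Then $c\le4\kappa/(1+\kappa)^2$.
\end{theorem}

\begin{proof}
Let $\xi$ be a symmetric sign, let $\cF_1$ be trivial, and put
\[
F(u,\xi)=\tfrac12(u_1^2+u_2^2)+\rho\,\xi u_1u_2-\xi u_2 .
\]
The Hessian has eigenvalues $1\pm\rho$, and $\OL=0$. If $\xi$ is never observed, then $J(u)=\frac12\E|u|^2$ and $J^*=0$. The guarantee forces $u_1=0$ almost surely.

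The rule makes the same first choice if $\xi$ is revealed at stage 2. Its cost is then at least $-\frac12$, whereas $J^*=-\frac1{2(1-\rho^2)}$. Hence $c\le1-\rho^2$.
\end{proof}

\section{Appendix}

\begin{lemma}\label{lem:app}
Inequality \eqref{angle} holds, and the sequence $(k_n)_{n\ge0}$ is convex and decreases to zero.
\end{lemma}

\begin{proof}
Inequality \eqref{angle} is additive over coordinates, so we may take $\phi$ and $\psi$ to be scalar.

First let $r=\infty$, and let $\phi,\psi$ be bounded and integrable. The Fourier transform of $x_+^{-\gamma}$ is $\Gamma(1-\gamma)|\omega|^{\gamma-1}(\sin\theta-\mathrm i\operatorname{sgn}(\omega)\cos\theta)$. That of $|x|^{-\gamma}$ is therefore $\mu(\omega)=2\sin\theta\,\Gamma(1-\gamma)|\omega|^{\gamma-1}$. Parseval's identity applies to these kernels: damp them by $e^{-a|x|}$ and let $a\downarrow0$ by dominated convergence. The form $\cE-2\sin^2\theta\,\cB_\infty$ has the symbol
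\[
\mu(\omega)\big(\cos^2\theta+\mathrm i\operatorname{sgn}(\omega)\sin\theta\cos\theta\big),
\]
whose modulus is $\mu(\omega)\cos\theta$. The bound $|\hat\phi||\hat\psi|\le\frac12(|\hat\phi|^2+|\hat\psi|^2)$ now gives \eqref{angle}.

For finite $r$, translate so that $r=0$, and put $\tilde\phi(x)=|x|^{\gamma-2}\phi(-1/x)$ and $\tilde\psi(x)=|x|^{\gamma-2}\psi(-1/x)$. These functions are bounded and integrable. Since $|1/x-1/y|=|x-y|/|xy|$, this transformation preserves $\cE$. For $x<0$, the inequality $-1/x<-1/y$ holds exactly when $x<y<0$. As $\phi$ vanishes on $(0,\infty)$, it follows that $\cB_\infty(\tilde\phi,\tilde\psi)=\cB_0(\phi,\psi)$. So the first case gives \eqref{angle}.

Finally, $k_{n-1}-2k_n+k_{n+1}\ge0$ for $n\ge2$, by the convexity of $x^{-\gamma}$ on $(0,\infty)$. For $n=1$, direct integration with $p=2-\gamma$ gives
\[
p(p-1)(k_0-2k_1+k_2)=7-4\cdot2^p+3^p .
\]
The right side vanishes at $p=2$. It is decreasing on $[1,2]$, because $(3/2)^p\ln3\le\frac94\ln3<4\ln2$. So it is nonnegative. Since $(k_n)$ is convex and tends to zero, it is decreasing.
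\end{proof}

\end{document}
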